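# The Complexity of Margin Maximization with Tightened $L_0$-Relaxation Penalties

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Goldberg and Eckstein tightened the soft margin linear program for sparse voting classifiers with one cutting plane for each pair of oppositely labeled observations. They proposed choosing the margin by trading it against the value of this program, and derived an approximation scheme from the claim that the value is convex in the margin. We show that the claim is false and determine how badly it can fail. With $M$ observations and at most $M^3$ explicitly listed $\pm1$-valued base classifiers, the worst-case number of strictly locally optimal margins is $2^{\Theta(M^2\log M)}$ with the cutting planes and $2^{\Theta(M\log M)}$ without them. Both decision problems are $\mathcal{NP}$-hard, and under the Exponential Time Hypothesis the same expressions give their optimal running times. When the trade-off weight is part of the input, no multiplicative approximation is possible in polynomial time unless $\mathcal P=\mathcal{NP}$, although additive approximation is easy. The construction also shows that the regularization path of LP-Boost with $\pm1$-valued base classifiers visits $2^{\Theta(M\log M)}$ margins in the worst case.

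## 1 Introduction

Suppose that $M$ observations carry labels $y\in\{-1,1\}^M$, which divide them into classes $\Omega^+$ and $\Omega^-$. The outputs of $U$ base classifiers form a matrix $H\in\{-1,1\}^{M\times U}$ with rows $H_i$. A weighted vote is a vector $\lambda\ge0$ with $\sum_u\lambda_u=1$, and its margin on observation $i$ is $y_iH_i\lambda$. The LP-Boost method [5] selects a vote by solving, for some penalty $D'>0$,

$$\max\Big\{\rho-D'\sum_{i}\xi_i \;\Big|\; y_iH_i\lambda+\xi_i\ge\rho\ \ \forall i,\quad \sum_u\lambda_u=1,\quad \lambda,\xi\ge0\Big\}.\tag{1}$$

Goldberg and Eckstein [7, 8] start instead from an integer program that counts margin errors and nonzero weights, and they strengthen its continuous relaxation by cutting planes indexed by $\Omega^+\times\Omega^-$. They study the hardness of the integer program and the integrality gaps of its relaxations in [7, 9].

The relaxation takes the margin $\rho$ as a parameter. Writing $z(\rho)$ for its value, Section 5.3 of [7] proposes to select $\rho$ by maximizing $\rho-\beta z(\rho)$. Lemma 5.2 there asserts that $z$ is convex, and Theorem 5.3 concludes that binary search gives a $(1-\epsilon)$-approximation in time polynomial in the input size and $1/\epsilon$.

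We show that this one-dimensional problem can encode any Boolean formula, with one optimal margin for each satisfying assignment. With the cutting planes, $M$ observations suffice for formulas with $\Omega(M^2\log M)$ variables and clauses. Without them, they suffice for $\Omega(M\log M)$. The resulting lower bounds match the enumeration of all linear programming bases, up to constant factors in the exponent, when $U\le M^3$. They also show that Theorem 5.3 of [7] cannot hold unless $\mathcal P=\mathcal{NP}$, whether its accuracy refers to the objective value or to the margin.

The closest earlier work concerns either low-rank nonconvexity or long regularization paths. Pardalos and Vavasis [15] and Matsui [14] proved that minimizing a nonconvex quadratic function of two linear forms over a polyhedron is $\mathcal{NP}$-hard. We borrow from this work the idea of placing combinatorial solutions on a parabola. Gärtner, Jaggi and Maria [6] and Mairal and Yu [13] constructed real-valued data whose SVM and Lasso paths have $2^{\Omega(M)}$ pieces, and Sharma [16] uses the latter construction to study the hardness of validation tuning. Our setting allows only $\pm1$ data, and each constraint must carry $\Omega(\log M)$ bits of the encoding. In the tightened relaxation, almost all of these constraints are cutting planes, whose coefficients cannot be chosen independently.

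As a by-product we obtain explicit $0/1$ polytopes in $\mathbb R^M$ having a planar section with $2^{\Omega(M\log M)}$ vertices. Bárány and Pór [2] proved the existence of $0/1$ polytopes with $2^{\Omega(M\log M)}$ facets, and Castillo and Ferroni [4] recently gave explicit ones with almost factorially many. Our constant in the exponent is much smaller, but a single plane meets all of the facets that we count.

## 2 The margin selection problem

### 2.1 Problem formulation

Let $S_{ii'}$ be the set of base classifiers that are correct on both $i$ and $i'$. For $\pm1$-valued classifiers, this agrees with the definition in [7]. Given $D\ge0$ and $\rho\in[0,1]$, the tightened relaxation is

$$\begin{aligned}
\min_{\lambda,\mu,\xi\ge0}\quad&\sum_i\xi_i+D\sum_u\mu_u&&&&\text{(2a)}\\
\text{s.t.}\quad&y_iH_i\lambda+(1+\rho)\xi_i\ge\rho&&i=1,\dots,M&&\text{(2b)}\\
&\sum_u\lambda_u=1,\qquad\lambda\le\mu&&&&\text{(2c)}\\
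&\xi_i+\xi_{i'}+\sum_{u\in S_{ii'}}\mu_u\ge1&&(i,i')\in\Omega^+\times\Omega^-.&&\text{(2d)}
\end{aligned}$$

Truncating $\xi$ and $\mu$ at $1$ preserves feasibility, so we omit these upper bounds. Let $z_1(\rho)$ be the value of (2), and let $z_0(\rho)$ be its value without the cuts (2d). For $\chi\in\{0,1\}$, we study the following problem. The case $\chi=1$ is problem (25) of [7] with all cuts present.

**Margin Selection**

**Input:** A matrix $H$, labels $y$, and rationals $D\ge0$ and $\beta>0$

**Problem:** To maximize $F_\chi(\rho)=\rho-\beta z_\chi(\rho)$ over $\rho\in[0,1]$

The convexity argument in [7] averages solutions for two margins. Because of the product $\rho\xi_i$ in (2b), the average need not be feasible.

For a small counterexample, take $\Omega^+=\{1,2\}$, $\Omega^-=\{3\}$ and $D=1/2$, and let classifier $u\in\{1,2\}$ err only on observation $u$. Then (2b) gives $\xi_1+\xi_2\ge2\rho/(1+\rho)$, and the two cuts bound the objective below by $1+(\xi_1+\xi_2)/2$. Both bounds are attained by $\lambda_u=1/2$, $\mu_u=1/(1+\rho)$, $\xi_1=\xi_2=\rho/(1+\rho)$ and $\xi_3=0$. Thus $z_1(\rho)=1+\rho/(1+\rho)$, which is strictly concave.

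### 2.2 Upper bounds

**Lemma 2.1.** *We have $D\le z_\chi\le M+D$, and $0\le z_\chi(\rho')-z_\chi(\rho)\le M(\rho'-\rho)$ for $\rho\le\rho'$. A margin whose value is within an additive $\epsilon$ of the optimum can be found by solving $\lfloor1/\epsilon\rfloor+1$ linear programs.*

*Proof.* The first claim follows from (2c) and the feasibility of $\xi=\mathbf 1$, $\mu=\lambda$. A solution for $\rho'$ with $\xi\le\mathbf 1$ is feasible for $\rho$. A solution for $\rho$ becomes feasible for $\rho'$ when each $\xi_i$ is raised by $\rho'-\rho$. Since $z_\chi$ is nondecreasing, rounding an optimal margin down to a multiple of $\epsilon$ loses at most $\epsilon$. □

**Theorem 2.2.** *Let $R=M+1+\chi|\Omega^+||\Omega^-|$. Then $F_\chi$ has at most $(M+U)^{O(R)}$ strict local maximizers. Whether its maximum reaches a given rational threshold can be decided in time $(M+U)^{O(R)}$ times a polynomial in the input size.*

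*Proof.* Substitute $\mu=\lambda+\mu'$ and add slack variables. This gives a feasible and bounded program in standard form, with $R$ independent rows, entries affine in $\rho$, and $(M+U)^{O(R)}$ candidate bases. By Cramer's rule, the nonsingularity and optimality of a basis are determined by the signs of $O(U+R)$ polynomials in $\rho$ of degree $O(R)$.

The roots of the nonzero polynomials, over all bases, cut $[0,1]$ into $(M+U)^{O(R)}$ intervals. In the interior of each interval one basis stays optimal. There $F_\chi$ is a rational function of degree $O(R)$, so it has $O(R)$ strict local maximizers.

For the decision problem, test for each basis whether some $\rho\in[0,1]$ makes it optimal with a value of $F_\chi$ that reaches the threshold. This is a system of univariate polynomial sign conditions, which is decidable in polynomial time [3]. □

## 3 Encoding satisfying assignments in a system of rank-one matrices

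A *formula of size $N$* is a CNF formula with $N$ variables and at most $N$ clauses, in which each clause has one to three distinct variables and each variable occurs in at most three clauses. Unused variables are allowed, and we assume that $N$ is sufficiently large. Satisfiability of such formulas is $\mathcal{NP}$-complete [17]. By the same linear-size reduction and the sparsification lemma [11], the Exponential Time Hypothesis (ETH) implies that it cannot be decided in time $2^{o(N)}$.

The coefficients of one variable $\mu_u$ in (2d) form a rank-one matrix indexed by $\Omega^+\times\Omega^-$. We therefore first encode a formula in linear equations whose columns are made of rank-one matrices. Logarithms are to base 2, and $\|\cdot\|_{\max}$ denotes the largest absolute entry. Fix $\chi\in\{0,1\}$ and put

$$J=2^{14},\qquad r=\frac6J,\qquad \Psi(t)=\frac{t^2}{J+\chi t}.$$

**Theorem 3.1.** *Given a formula $\Phi$ of size $N$, one can construct in polynomial time*

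- *an index set $V$ of size $O(N^{1.1})$, with two distinguished elements $\mathrm{in}$ and $\mathrm{out}$, and*
- *vectors $f_j^g,\bar f_j^g\in[-2,2]^d$ for $j\in V$ and $g=1,\dots,4$, where $d=O(\sqrt{N/\log N})$ and all entries are multiples of $1/(4J)$,*

*with the following properties. Define*

$$\nu(x)=\sum_{j\in V}x_j-\chi r x_{\rm out},\qquad X=\{x\ge0\mid\nu(x)=1\},$$

$$\delta(x)=\max_g\Big\|\sum_{j\in V}x_jf_j^g(\bar f_j^g)^\top\Big\|_{\max},\qquad\Delta(x)=x_{\rm out}+10\delta(x)-\Psi(x_{\rm in}).$$

*There is a set $T\subset[0,1/50]$, in bijection with the satisfying assignments of $\Phi$, such that:*

*(a) For each $t\in T$, some $x\in X$ has $\delta(x)=0$, $x_{\rm in}=t$ and $x_{\rm out}=\Psi(t)$.*

*(b) Every $x\in X$ has $\Delta(x)\ge0$, with equality only if $x_{\rm in}\in T$.*

*(c) If $\Phi$ is unsatisfiable, then $\Delta(x)\ge2^{-O(N)}$ on $X$.*

The proof uses three lemmas and the parameters

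$$\ell=\Big\lceil\frac{\log N}{200}\Big\rceil,\qquad q=\Big\lceil\sqrt{N/\ell}\,\Big\rceil,\qquad b=8^\ell,\qquad B=3b,\qquad L=2^{19\ell+3}.$$

Note that $N\le q^2\ell=O(N)$, $b=O(N^{0.015})$ and $L^4=O(N^{0.38})=O(q)$.

The first lemma packs logarithmically many Boolean conditions into each equation. Such packing is familiar from lower bounds for integer programs with few constraints; see Knop, Pilipczuk and Wrochna [12].

**Lemma 3.2.** *In polynomial time one can construct $n\le4q^2$ nonempty sets $C_k\subseteq\{0,\dots,b-1\}$ and integer $q\times q$ matrices $w_k(c)$, for $c\in C_k$, as follows. Each matrix is supported on one row or one column, and the absolute values of its entries sum to at most $L$. The solutions $(c_1,\dots,c_n)\in\prod_kC_k$ of*

$$\sum_{k=1}^nw_k(c_k)=0\tag{3}$$

*are in bijection with the satisfying assignments of $\Phi$.*

*Proof.* Assign the variables to the rows of a $q\times q$ grid, with at most $q\ell$ in each row. We assign the clauses to columns one at a time. An occurrence of a variable in a clause is placed in the cell given by the variable's row and the clause's column.

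Call a cell full if it holds at least $18\ell$ occurrences, and a column full if it holds $3q\ell$ clauses. Each row has at most $q/6$ full cells, and at most $q/3$ columns are full. The next clause can therefore be put in a column that is not full and has no full cell in the rows of its variables. At the end, each cell holds at most $18\ell+2$ occurrences. Give these the weights $1,2,4,\dots$.

Split the variables of each row into at most $q$ blocks, and the clauses of each column into at most $3q$ blocks, all of size at most $\ell$. For a variable block, $C_k$ indexes its truth assignments. For a clause block, $C_k$ indexes the ways to choose a satisfying local assignment separately for each clause.

Each $c\in C_k$ gives truth values to at most $3\ell$ occurrences. In each cell, let $w_k(c)$ be the total weight of the occurrences that $c$ sets to true, negated if $k$ is a clause block. The absolute values sum to at most $3\ell\,2^{18\ell+1}\le L$. By uniqueness of binary expansions, (3) holds exactly when variables and clauses agree on every occurrence. □

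Next introduce nonnegative variables $p_{kce}$, for $1\le k\le n$, $c\in C_k$ and $e\in\{0,1\}$. Introduce also nonnegative $h_k,t_k,v_k$ for $0\le k\le n$, except that $t_n$ and $v_n$ denote the constant $0$. At each *level* $k=1,\dots,n$, impose the five equations

$$\begin{gathered}
h_{k-1}=\sum_{c,e}p_{kce},\qquad h_k=\sum_{c,e}p_{kce},\qquad Bt_{k-1}=\sum_{c,e}(3c+e)p_{kce},\\
t_k=\sum_{c,e}e\,p_{kce},\qquad B^2v_{k-1}=v_k+\sum_{c,e}\big((3c+e)^2-e\big)p_{kce}.
\end{gathered}\tag{4}$$

In addition, impose

$$\sum_{k,c,e}p_{kce}\,w_k(c)=0.\tag{5}$$

For a solution $\mathbf c$ of (3), let $\tau(\mathbf c)=\sum_k3c_kB^{-k}\in[0,1)$. This map is injective. Put $\Lambda_0=6n^2L$ and $\gamma=B^{-2n}/(4L)=2^{-O(N)}$.

**Lemma 3.3.** *(a) For each solution $\mathbf c$ of (3), the system (4)–(5) has a solution with all variables in $[0,1]$ and $(h_0,t_0,v_0)=(1,\tau(\mathbf c),\tau(\mathbf c)^2)$.*

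*(b) Suppose a nonnegative vector with $h_0=1$ satisfies each equation to within $\delta\le1/\Lambda_0$. Then $v_0\ge t_0^2-\Lambda_0\delta$. If $\Phi$ is unsatisfiable, then $v_0\ge t_0^2+\gamma-\Lambda_0\delta$.*

*(c) If in (b) we have $\delta=0$ and $v_0=t_0^2$, then $t_0=\tau(\mathbf c)$ for a solution $\mathbf c$ of (3).*

*Proof.* For (a), take $h_k=1$, $t_k=\sum_{j>k}3c_jB^{k-j}$ and $v_k=t_k^2$. Set $p_{kc_k1}=t_k$ and $p_{kc_k0}=1-t_k$, with all other $p_{kce}$ zero. Substitution verifies the equations.

For (b), the first two equations of (4) show that each sum $\sum_{c,e}p_{kce}$ is within $2n\delta<1$ of $1$. Rescale these variables to a probability distribution at each level. Every equation then holds to within $\delta'=3n^2L\delta\le1/2$.

Let $(c_k,e_k)$ be drawn from the distribution at level $k$. Write $a_k=3c_k+e_k\in[0,B-2]$ and $\theta_k=1-\max_c\Pr[c_k=c]$. Using primes for an independent copy,

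$$\operatorname{Var}a_k-\operatorname{Var}e_k=\tfrac12\mathbb E\big[(a_k-a_k')^2-(e_k-e_k')^2\big]\ge\tfrac32\Pr[c_k\ne c_k']\ge\theta_k.$$

The third and fourth equations give $B^2t_{k-1}^2\le(\mathbb Ea_k)^2+2B\delta'$ and $t_k^2\ge(\mathbb Ee_k)^2-2\delta'$. Combining these with the fifth,

$$B^2(v_{k-1}-t_{k-1}^2)\ge(v_k-t_k^2)+\theta_k-(2B+3)\delta'.$$

Since $v_n=t_n=0$ and $2B+3\le B^2-1$, iteration yields

$$v_0-t_0^2\ge B^{-2n}\sum_k\theta_k-\delta'.\tag{6}$$

Let $\hat c_k$ be a most likely value of $c_k$. By (5), every entry of the integer matrix $\sum_kw_k(\hat c_k)$ has absolute value at most $\delta'+2L\sum_k\theta_k$. Hence $\hat{\mathbf c}$ solves (3) whenever $\sum_k\theta_k<1/(4L)$. Together with (6), this proves (b).

In case (c), inequality (6) forces every $\theta_k$ to vanish. Then $\hat{\mathbf c}$ solves (3) and $Bt_{k-1}=3\hat c_k+t_k$, so $t_0=\tau(\hat{\mathbf c})$. □

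We must now remove the large coefficients. Expanding them in binary would cost the factor $\log N$ that packing gained. Håstad [10] and Alon and Vũ [1] showed that sign matrices can generate very large numbers without such a loss. The following elementary lemma serves a similar purpose and is compatible with rank-one structure.

**Lemma 3.4.** *Let $\pi\ge L^2$ be prime, and let $G$ be the $\pi^2\times\pi^2$ incidence matrix of points (rows) and nonvertical lines (columns) in $\mathbb F_\pi^2$. Put $W=[\,I\ \ G\,]$. For each integer vector $v$ with $\|v\|_1\le L$, one can find in time polynomial in $\pi$ a vector $\tilde v\in\{-2,\dots,2\}^{2\pi^2}$ with $W\tilde v=v$.*

*Proof.* Write $v$ as a sum of at most $L$ signed unit vectors, located at points $P_1,P_2,\dots$, possibly repeated. For each $P_j$ in turn, choose a nonvertical line through it. We require that the line be new, contain no other point of the support of $v$, and contain no point other than $P_j$ that lies on two earlier lines. At most $2(L-1)+\binom{L-1}2<\pi$ of the $\pi$ candidates are excluded, so a choice exists.

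Let $v''\in\{-1,0,1\}^{\pi^2}$ give each chosen line the sign of its unit vector. Then $Gv''$ equals $v$ on the support of $v$, and has absolute value at most $2$ elsewhere. Take $\tilde v=(v-Gv'',\,v'')$. □

*Proof of Theorem 3.1.* **Bounded rank-one coefficients.** Regard (5) as a first grid of equations. Divide the levels into consecutive runs of length $q$, the last possibly shorter. Write the at most $5q$ equations (4) of each run in a row of their own, using a second grid for odd runs and a third for even runs.

A variable occurs in at most two consecutive levels. In each grid its coefficients therefore lie in one row or one column, and they form a matrix $v\bar v^\top$ with integer vectors satisfying $\|v\|_1,\|\bar v\|_1\le L$.

Let $\pi$ be the least prime with $\pi\ge\max\{L^2,\sqrt{5q}\}$, and put $d=2\pi^2=O(q)$. Pad the three grids with zeros to size $\pi^2\times\pi^2$. Apply Lemma 3.4 to both factors of every coefficient matrix, producing three $d\times d$ grids.

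Let $Z=\begin{bmatrix}-G\\ I\end{bmatrix}$, so that $WZ=0$. For each grid, each column $\zeta$ of $Z$ and each unit vector $\mathbf e\in\mathbb R^d$, add four nonnegative variables. Their coefficient matrices are $\pm\zeta\mathbf e^\top$ and $\pm\mathbf e\zeta^\top$ in that grid, and zero in the others.

If $Y$ is the residual of a new grid, then $WYW^\top$ is the residual of the old one, and

$$\|WYW^\top\|_{\max}\le(\pi+1)^2\|Y\|_{\max}.$$

Conversely, every solution of the old equations extends to the new ones. To see this, put $I_1=\begin{bmatrix}I\\0\end{bmatrix}$ and $P=[\,0\ \ I\,]$, so that $I_1W+ZP$ is the identity. The contribution $Y$ of the old variables satisfies $WYW^\top=0$, and hence

$$Y=Z(PY)+(I_1WYP^\top)Z^\top.$$

The added variables can cancel this matrix. For the solutions in Lemma 3.3(a), they can do so with polynomially bounded values.

Choose $\Lambda=N^{O(1)}$ that is at least $(\pi+1)^2\Lambda_0$ and bounds the sum of all variables in these extended solutions. By homogeneity and Lemma 3.3(b), if $h_0>0$ and the new residuals are at most $\delta\le h_0/\Lambda$, then

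$$v_0\ge t_0^2/h_0-\Lambda\delta.\tag{7}$$

If $\Phi$ is unsatisfiable, we may add $\gamma h_0$ to the right side.

**Normalization.** Let $\eta$ be the power of $2$ with $1/(200\Lambda)<\eta\le1/(100\Lambda)$. Put $x_{\rm in}=t_0$, and let $x$ denote the vector of all variables, including the nonnegative variables introduced now. Add the equations

$$t_0+t^\circ=h_0,\qquad\alpha_2=\tfrac14\big(\nu(x)+\chi t_0/J\big),\qquad\alpha_{i+1}=\tfrac12\alpha_i,\qquad\omega_{i+1}=\tfrac12\omega_i.\tag{8}$$

The first chain runs from $\alpha_2$ to $\alpha_{\log(1/\eta)}$, which is the variable $h_0$. The second runs from $\omega_0$, which is $v_0$, to $\omega_{\log(J/\eta)}$, which is $x_{\rm out}$. Add also one spare variable that occurs only in $\nu(x)$.

The $O(\log N)$ equations (8) fit in one row of a fourth $d\times d$ grid. Their coefficients are multiples of $1/(4J)$ in $[-1,1]$. This defines all the vectors $f_j^g$ and $\bar f_j^g$, and $|V|=O(nb+d^2)=O(N^{1.1})$.

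Let $T$ consist of the distinct numbers

$$t=\frac{\eta\tau(\mathbf c)}{1-\chi\eta\tau(\mathbf c)/J},\qquad\mathbf c\text{ a solution of (3)}.\tag{9}$$

**Proof of (a).** For such a $t$, put $h=\eta(1+\chi t/J)$, so that $t=\tau(\mathbf c)h\le h\le2\eta$. Multiply the extended solution by $h$, and define $t^\circ$ and the chains by (8) with $1$ in place of $\nu(x)$. These variables sum to at most $0.02+0.02+0.51+0.02<1$, so the spare variable can make $\nu(x)=1$. Finally, $x_{\rm out}=(\eta/J)t^2/h=\Psi(t)$.

**Proof of (b) and (c).** Take $x\in X$, and write $\delta=\delta(x)$, $t=x_{\rm in}\le1$ and $h=\eta(1+\chi t/J)\in[\eta,2\eta]$. Errors along a halving chain sum geometrically, so (8) gives

$$|h_0-h|\le2\delta,\qquad t\le h_0+\delta\le2\eta+3\delta,\qquad x_{\rm out}\ge(\eta/J)v_0-2\delta.$$

If $\delta\ge\eta^2$, then

$$\Psi(t)\le t^2\le2\eta t+3\delta\le4\eta^2+6\eta\delta+3\delta\le8\delta,$$

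so $\Delta(x)\ge2\eta^2$.

If $\delta<\eta^2$, then $h_0\ge\eta/2\ge\Lambda\delta$, and $t\le2\min\{h_0,h\}$. Hence $|t^2/h_0-t^2/h|\le8\delta$, and (7) gives

$$x_{\rm out}\ge\Psi(t)-(\eta/J)(\Lambda+8)\delta-2\delta\ge\Psi(t)-3\delta.$$

Thus $\Delta(x)\ge7\delta$. For unsatisfiable $\Phi$, the extra term in (7) gives $\Delta(x)\ge\gamma\eta^2/(2J)$, which proves (c). If $\Delta(x)=0$, then $\delta=0$ and $v_0=t_0^2/h_0$. Lemma 3.3(c) then gives $t/h=\tau(\mathbf c)$ for a solution $\mathbf c$, that is, $t\in T$. □

## 4 Hard instances with and without the cutting planes

**Theorem 4.1.** *For each $\chi\in\{0,1\}$ there is a rational constant $\beta_\chi>0$ with the following property. Given a formula $\Phi$ of size $N$, one can construct in polynomial time an instance with $D=1$, $\beta=\beta_\chi$, $U=O(N^{1.1})$ and $M^{1+\chi}=O(N/\log N)$, such that:*

*(a) $F_\chi\le0$ on $[0,1]$, and its zeros are in bijection with the satisfying assignments of $\Phi$.*

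*(b) If $\Phi$ is unsatisfiable, then $F_\chi\le-2^{-O(N)}$ on $[0,1]$.*

It is convenient to describe instances through *groups* of observations and *types* of classifiers.

**Lemma 4.2.** *Suppose that group $i$ has label $y_i$ and size $K_i$, and that each type $j$ has an accuracy $p_{ij}\in[0,1]$ with $K_ip_{ij}$ an integer. Let $\hat K$ be a common multiple of the $K_i$. There is an instance with $\sum_iK_i$ observations and $\hat K^2$ classifiers per type for which (2) has the same value as*

$$\begin{aligned}
\min_{\lambda,\mu,\xi\ge0}\quad&\sum_iK_i\xi_i+D\sum_j\mu_j\\
\text{s.t.}\quad&\sum_j(2p_{ij}-1)\lambda_j+(1+\rho)\xi_i\ge\rho\quad\forall i,\qquad\sum_j\lambda_j=1,\qquad\lambda\le\mu,\\
&\xi_i+\xi_{i'}+\sum_jp_{ij}p_{i'j}\mu_j\ge1\qquad\text{whenever }y_i=1,\ y_{i'}=-1.
\end{aligned}\tag{10}$$

*The same holds when the cuts are deleted from both programs.*

*Proof.* Index the observations of group $i$ by $m\in\mathbb Z_{K_i}$, and the classifiers of type $j$ by $(m_1,m_{-1})\in\mathbb Z_{\hat K}^2$. Make the classifier correct on the observation exactly when $(m+m_{y_i})\bmod K_i<K_ip_{ij}$.

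Each classifier of type $j$ is correct on a fraction $p_{ij}$ of group $i$. It is correct on both members of a fraction $p_{ij}p_{i'j}$ of the pairs from two oppositely labeled groups. Averaging $\xi$ over groups and summing $\lambda,\mu$ over types therefore maps solutions of (2) to solutions of (10).

The same fractions arise when the observation or pair is fixed and the classifier ranges over its type. Spreading $\lambda_j$ and $\mu_j$ uniformly over type $j$, and copying $\xi_i$ to group $i$, therefore gives the reverse map. Both maps preserve cost. □

*Proof of Theorem 4.1.* Apply Theorem 3.1. In each construction below, the possible accuracies have a common denominator independent of $\Phi$. Fix such a denominator $K$ that is a multiple of $60$. The size bounds then follow from Lemma 4.2.

**The instance with cuts.** Take $\beta_1=2/25$. The types are the pairs $(j,\sigma)\in V\times\{-1,1\}^4$. Set $a_j^+=3/5$ and $a_j^-=2/3$, with the exceptions

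$$a_{\rm in}^+=\frac35+\frac6{25J},\qquad a_{\rm in}^-=\frac{2}{5a_{\rm in}^+},\qquad a_{\rm out}^-=\frac23(1-r).$$

These choices ensure that $\sum_ja_j^+a_j^-x_j=\frac25\nu(x)$ for all $x$.

For each $g\le4$, $i\le d$ and $s=\pm1$, create a positive and a negative *grid group*, each of size $K$. Type $(j,\sigma)$ has the respective accuracies

$$a_j^++\tfrac1{10}s\sigma_gf_{ji}^g\qquad\text{and}\qquad a_j^-+\tfrac1{10}s\sigma_g\bar f_{ji}^g.$$

Add one positive group $o$ of size $15$, on which every type has accuracy $3/5$. There are $O(d)$ observations.

Consider an optimal solution of (10). Let $\lambda_j$ and $\mu_j$ denote sums over $\sigma$, and let $\bar\xi$ be the largest slack $\xi_i$ of a grid group. Put

$$S=\nu(\mu)\ge1-r\ge\tfrac12,\qquad x=\mu/S\in X.$$

Fix $g$, a positive index $i$ and a negative index $i'$. The average of the cuts with signs $(s,s')$ and $(-s,-s')$ gives

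$$2\bar\xi+\frac25S+\frac{ss'}{100}\sum_j\mu_jf_{ji}^g\bar f_{ji'}^g\ge1.$$

Choosing the worst indices and signs, we obtain

$$E:=\tfrac25S-1+2\bar\xi\ \ge\ \delta(x)/200.\tag{11}$$

Since $\sum_j\mu_j=S(1+rx_{\rm out})$ and $rx_{\rm out}\le1$,

$$\begin{aligned}
\beta_1z_1(\rho)&\ge\tfrac65\xi_o+\tfrac{2K}{25}\bar\xi+\tfrac15(1+E-2\bar\xi)(1+rx_{\rm out})\\
&\ge\tfrac15+\tfrac65\xi_o+\tfrac15(rx_{\rm out}+E)+4\bar\xi.
\end{aligned}\tag{12}$$

Suppose that $\rho\ge1/5$, and write $\rho=\frac15+\frac{6t}{5J}$. The margin constraint of $o$ gives $\xi_o\ge(\rho-\frac15)/(1+\rho)$, and so

$$\rho-\frac15-\frac65\xi_o\le\frac{(\rho-1/5)^2}{1+\rho}=\frac r5\Psi(t).\tag{13}$$

Averaging the margin constraints of two positive grid groups that differ only in $s$ gives $\frac15+\frac{12}{25J}\lambda_{\rm in}+2\bar\xi\ge\rho$. Now $\lambda_{\rm in}\le Sx_{\rm in}$, $\frac25S\le1+E$ and $x_{\rm in}\le1$, so

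$$t\le x_{\rm in}+E+2J\bar\xi.$$

The function $\Psi$ is strictly increasing and 1-Lipschitz on $[0,\infty)$. From (11)–(13) and $J/6-2\ge2000$, we conclude that

$$\begin{aligned}
\frac5rF_1(\rho)&\le\Psi(t)-x_{\rm out}-\frac J6E-3J\bar\xi\\
&\le\Psi(x_{\rm in})-x_{\rm out}-\Big(\frac J6-1\Big)E-J\bar\xi\\
&\le-\Delta(x)-E-J\bar\xi.
\end{aligned}\tag{14}$$

Thus $F_1(\rho)\le0$. Equality forces $\Delta(x)=E=\bar\xi=0$ and $\Psi(t)=\Psi(x_{\rm in})$, whence $t=x_{\rm in}\in T$.

Conversely, let $t\in T$ and $\rho=\frac15+\frac{6t}{5J}$, and take $x$ from Theorem 3.1(a). Set $\mu=\frac52x$ and $\lambda_{\rm in}=\mu_{\rm in}\le1/20$. Since $\sum_j\mu_j\ge5/2$, we can choose the remaining $\lambda_j\in[0,\mu_j]$ so that $\sum_j\lambda_j=1$. Spread both vectors uniformly over $\sigma$. Let $\xi_o=(\rho-\frac15)/(1+\rho)$, with all other slacks zero. Terms containing a single factor $\sigma_g$, or a product $\sigma_g\sigma_{g'}$ with $g\ne g'$, average to zero. We check the constraints:

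- Positive grid groups have margin $\frac15+\frac{12}{25J}\cdot\frac52t=\rho$. Negative ones have margin at least $2\min_ja_j^--1>0.32>\rho$. The margin constraint of $o$ is tight.
- Since $\delta(x)=0$, every cut between two grid groups has left side $\sum_ja_j^+a_j^-\mu_j=1$.
- Every cut involving $o$ has left side $\xi_o+\frac35\sum_ja_j^-\mu_j=\xi_o+1-\frac12(\rho-\frac15)a_{\rm in}^-\ge1$.

The cost is $15\xi_o+\frac52(1+r\Psi(t))$, and (13) holds with equality. Hence $F_1(\rho)=0$.

**The instance without cuts.** Take $\beta_0=1/(5K)$, use $V$ as the set of types, and assign labels to groups arbitrarily. The groups are as follows, where $\mathbf I$ denotes the indicator function.

| Group | Size | Value of $2p-1$ for type $j$ |
|---|---|---|
| grid group $(g,i,i',s)$, for $g\le4$, $i,i'\le d$, $s=\pm1$ | $15K$ | $\frac15+\frac1J\mathbf I(j={\rm in})+\frac s{10}f_{ji}^g\bar f_{ji'}^g$ |
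| $o$ | $3K$ | $\frac15-\frac1J\mathbf I(j={\rm in})-\frac5{3J}\mathbf I(j={\rm out})$ |
| $o'$ | $K-1$ | $-1$ |

There are $O(d^2)$ observations. For an optimal solution, put $x=\lambda\in X$, and again let $\bar\xi$ be the largest slack of a grid group. Since $\xi_{o'}\ge1$ and $\sum_j\mu_j\ge1$,

$$\beta_0z_0(\rho)\ge\tfrac15+\tfrac35\xi_o+3\bar\xi.\tag{15}$$

Suppose that $\rho\ge1/5$, and write $\rho=\frac15+\frac tJ$ and $\kappa=J(1+\rho)\bar\xi$. The margin constraints give

$$E:=x_{\rm in}+\kappa-t\ge\frac{J\delta(x)}{10},\qquad J(1+\rho)\xi_o\ge2t+E-\kappa+\frac53x_{\rm out}.$$

Here $\Psi(t)=t^2/J$. From $t\le x_{\rm in}+\kappa$ and $t\le J$ we get $\Psi(t)\le\Psi(x_{\rm in})+2\kappa$. Therefore

$$J(1+\rho)F_0(\rho)\le\Psi(t)-x_{\rm out}-\tfrac35E-\tfrac{12}5\kappa\le-\Delta(x)-\tfrac12E-\tfrac25\kappa.\tag{16}$$

Thus $F_0(\rho)\le0$, and equality forces $t=x_{\rm in}\in T$.

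Conversely, for $t\in T$ take $\lambda=\mu=x$ from Theorem 3.1(a). Every grid group has margin $\rho=\frac15+\frac tJ$. With the least feasible slacks, (15) and (16) are equalities and $E=\kappa=\Delta(x)=0$. Hence $F_0(\rho)=0$.

**Small margins and the gap.** In both instances, (12) or (15) shows that $F_\chi(\rho)\le\rho-\frac15<0$ for $\rho<\frac15$. This completes (a).

For $\rho\ge\frac15$, claim (b) follows from (14), (16) and Theorem 3.1(c). For $\rho<\frac15$, Lemma 2.1 gives

$$F_\chi(\rho)\le F_\chi(\tfrac15)+\beta_\chi M(\tfrac15-\rho)\le F_\chi(\tfrac15)-\beta_\chi MF_\chi(\rho).$$

So $F_\chi(\rho)\le F_\chi(\frac15)/(1+\beta_\chi M)\le-2^{-O(N)}$. □

## 5 The number of optimal margins and computational complexity

**Theorem 5.1.** *Among instances with at most $M$ observations and at most $M^3$ base classifiers, the largest number of strict local maximizers of $F_\chi$ is $2^{\Theta(M^{1+\chi}\log M)}$. The lower bound holds for isolated global maximizers, with $D=1$ and $\beta=\beta_\chi$.*

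*Proof.* The upper bound is Theorem 2.2. For the lower bound, apply Theorem 4.1 to a formula with no clauses and $N=\lfloor cM^{1+\chi}\log M\rfloor$ variables, where $c>0$ is a small constant. For large $M$ the instance meets both size restrictions, and it has exactly $2^N$ optimal margins. □

**Theorem 5.2.** *Let $\chi\in\{0,1\}$ and $D=1$. In (a)–(c), fix $\beta=\beta_\chi$.*

*(a) Deciding whether $\max F_\chi\ge0$ is $\mathcal{NP}$-hard. Under ETH it cannot be done in time $2^{o(M^{1+\chi}\log M)}$, even when $U\le M^3$.*

*(b) Under ETH, no algorithm finds a margin with value at least $\max F_\chi-\epsilon$ in time $(1/\epsilon)^{o(1)}(MU)^{O(1)}$.*

*(c) Unless $\mathcal P=\mathcal{NP}$, no algorithm finds a number within $\epsilon$ of an optimal margin in time polynomial in $M$, $U$ and $1/\epsilon$.*

*(d) Suppose $\beta$ is part of the input. Unless $\mathcal P=\mathcal{NP}$, no polynomial-time algorithm finds a margin of positive value whenever one exists. In particular, no positive approximation ratio is achievable on instances with positive optimum.*

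*Proof.* The instances of Theorem 4.1 have $M=\Theta(d^{2-\chi})$ with $d=\Theta(q)$. Hence $M^{1+\chi}\log M=\Theta(N)$, and $U\le M^3$ for large $N$. This proves (a).

Let $\epsilon_0=2^{-c'N}$, with the integer constant $c'$ so large that unsatisfiable formulas give $F_\chi<-\epsilon_0$. Running an algorithm as in (b) with accuracy $\epsilon_0$, and evaluating its answer by linear programming, would decide satisfiability in time $2^{o(N)}$.

For (c), order the blocks in Lemma 3.2 so that the first contains any chosen variable. Solutions with $c_1=c$ have $\tau\in[3c/B,(3c+1)/B]$. By (9) and the proof of Theorem 4.1, the optimal margin corresponding to $\tau$ is an explicit function of $\tau$ with derivative at least $\eta/J$. Different values of $c_1$ therefore give margins in known intervals at mutual distance at least $2\eta/(BJ)$.

Take $\epsilon=\eta/(2BJ)$, so that $1/\epsilon=N^{O(1)}$. If $\Phi$ is satisfiable, the algorithm reveals the value of the chosen variable in some satisfying assignment. Substitute this value, repeat for the other variables, and check the final assignment. This decides satisfiability in polynomial time.

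For (d), reduce $\beta_\chi$ by $\epsilon_0/(M+1)$. Since $1\le z_\chi\le M+1$, the objective increases everywhere by a positive amount that is at most $\epsilon_0$. The optimum is now positive if $\Phi$ is satisfiable and negative otherwise. Running the algorithm for its time bound and evaluating any answer distinguishes the two cases. □

## 6 Application to LP-Boost and to 0/1 polytopes

Say that the regularization path of LP-Boost *visits* $\rho^*$ if, for some $D'>0$, problem (1) has an optimal solution and all its optimal solutions have $\rho=\rho^*$.

**Theorem 6.1.** *With at most $M$ observations and any number of $\pm1$-valued base classifiers, the largest number of margins visited is $2^{\Theta(M\log M)}$. At most $M^3$ classifiers are needed for the lower bound.*

*Proof.* A visited margin occurs in a basic solution of a system with $M+1$ rows and entries in $\{-1,0,1\}$. By Cramer's rule and Hadamard's inequality, it is a ratio of integers of absolute value at most $(M+1)^{(M+1)/2}$. This gives the upper bound.

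For the lower bound, use the instance of Theorem 5.1 with $\chi=0$, and let

$$\phi(\rho)=\min_{\lambda\ge0,\ \sum_u\lambda_u=1}\ \sum_i\max\{\rho-y_iH_i\lambda,\,0\},\qquad Q(\rho)=(1+\rho)\Big(\frac\rho{\beta_0}-1\Big).$$

Since $z_0=1+\phi/(1+\rho)$, Theorem 4.1 says that $\phi\ge Q$ on $[0,1]$, with equality at $2^N$ points of $(0,1)$.

For such a point $\rho^*$, take $D'=1/Q'(\rho^*)>0$. The strictly concave function $\rho-D'Q(\rho)$ is uniquely maximized at $\rho^*$, so the same holds for $\rho-D'\phi(\rho)$ on $[0,1]$. Because $\phi$ is convex, $\rho^*$ is its unique maximizer on $\mathbb R$ as well. This maximization is problem (1). □

**Theorem 6.2.** *For large $M$, one can construct in polynomial time at most $M^3$ points of $\{0,1\}^M$ whose convex hull has a planar section with $2^{\Omega(M\log M)}$ vertices.*

*Proof.* In the same instance, take the convex hull of the columns of $\operatorname{diag}(y)H$. Intersect it with the plane of vectors that equal $\rho$ on all grid groups, $m$ on group $o$, and $-1$ on group $o'$. Every point $(\rho,m)$ of this section with $0<\rho<1$ and $m<\rho$ satisfies

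$$Q(\rho)\le\phi(\rho)\le3K(\rho-m)+(K-1)(1+\rho).$$

For each nonzero $t\in T$, the solution constructed in Section 4 gives such a point, with equality throughout. Since $Q$ is strictly convex, the point is not interior to any segment in the section. There are thus at least $2^N-1$ vertices. Map $\pm1$ affinely to $0/1$, and append constant coordinates if necessary. □

## 7 Discussion

The guarantee in Section 5.3 of [7] survives in the additive form of Lemma 2.1, with a grid search in place of binary search. By Theorem 5.2(b), the polynomial dependence on $1/\epsilon$ cannot be replaced by a logarithmic one under ETH. We have not determined the best exponent. None of our results affects the solution of (2) at a fixed margin, which is how the experiments in [7] use it.

Our instances have large constant factors and exponentially small gaps, so they say little about margin tuning on typical data. They also use a specially constructed list of base classifiers. Whether the same bounds hold when the base class must contain all Boolean monomials of a given order remains open.
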